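# Gaussian Reduction of Semi-parametric Multitask M-Estimation in Growing Dimension, with Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $m$ tasks with $n$ observations each. Every task has its own data distribution, its own nuisance, and a $d$-dimensional target that minimizes a Neyman-orthogonal risk. We determine when such data can be converted into a Gaussian sequence model. Suppose the population score has smoothness $s$ and the derivatives of the loss have $r>2$ moments. We construct task-local estimators whose joint law is within total variation distance
$$C\{mn(d/n)^s+mn^2(d/n)^r\}^{1/2}$$
of independent Gaussians. Their covariances are known and arbitrarily close to the estimated sandwich covariances. Their means are the targets plus the second-order nuisance shift. Every bounded-loss guarantee for Gaussian observations therefore transfers, at any cluster separation.

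The conditions are sharp. With enough moments and $\log n\le d\le n^{1-\gamma}$, a reduction exists if and only if $mn(d/n)^s\to0$. With enough smoothness and fixed $d$, one exists if and only if $m=o(n^{r-2})$. In a treatment-effect model with black-box nuisance estimates, we also prove a converse that identifies the minimax risks with Gaussian ones.

## 1 Introduction

Multitask learning pools related tasks to estimate each one more accurately (Duan and Wang, 2023). Chen and Mukherjee (2026) treat tasks whose targets form latent clusters and whose infinite-dimensional nuisances are unrelated. They combine orthogonal losses (Chernozhukov et al., 2018) with a fusion penalty and obtain cluster recovery and pooled normal limits. Their dimension and separation are fixed, and their normality condition forces each cluster to contain $o(n)$ tasks. They ask what happens when the separation shrinks or the dimension grows.

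These questions are well studied when task $j$ supplies a single Gaussian observation $\mathcal N(\theta_j^*,V_j)$ with known $V_j$. That model also serves as a benchmark for rates in other multitask problems (Cai et al., 2026). We ask when a semiparametric multitask problem can actually be *converted* into it. Marginal asymptotic normality is not enough. An M-estimator can have bias of order $d/n$, and its departures from normality accumulate over coordinates and tasks.

One relevant line of work corrects bias. Classical normal approximation holds for $d^2/n\to0$ (Portnoy, 1988). For scalar functionals of general Z-estimators, the jackknife extends this to roughly $d=n^{2/3}$ (Lin et al., 2024). If the data are already Gaussian, an $s$-smooth scalar functional of the mean has minimax rate $n^{-1/2}+(d/n)^{s/2}$ (Koltchinskii and Zhilova, 2021). Koltchinskii (2022) extends this to models that possess a nearly Gaussian base estimator. Panel methods remove incidental-parameter bias to a given order (Hahn and Newey, 2004; Bonhomme et al., 2024). None of these results provides a joint Gaussian experiment beyond the classical range.

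A second line of work changes noise distributions by randomization. Lou et al. (2024) convert specified location families into Gaussian ones. Chen et al. (2026a, 2026b) sample accurately from unbiased stochastic queries, and Das et al. (2023) reduce injected Gaussian noise by an empirical covariance. Our target is the minimizer of an unknown risk. It is a nonlinear functional of the data distribution, and unbiased queries for it are not available.

**Our Contribution.**

- We give a Gaussian reduction for general smooth M-estimation, with an arbitrarily small increase in variance (Theorem 3.3). Even for one task, given enough moments, it yields a normal approximation of the whole vector in total variation when $d=o(n^{1-1/s})$.
- We show that no procedure can improve the smoothness threshold or, in fixed dimension, the moment threshold (Theorem 3.4).
- We show that the remaining nuisance shift is intrinsic. In a black-box treatment-effect model, the minimax risk of every bounded loss lies between two Gaussian minimax risks whose noise levels are arbitrarily close (Theorem 3.5).

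The main device is a cancellation scheme. Noise passed through the unknown derivatives of the risk acquires unknown cumulants. We generate the negatives of those cumulants without estimating them.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|T\|=\sup|T[u_1,\dots,u_k]|$ over unit vectors, and $\|T\|_{\rm HS}$ for the Hilbert–Schmidt norm. The letter $G$ denotes a standard Gaussian vector and $\mathcal L$ a law. We use $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Then $d_{TV}\le d_H$ and $d_H^2\le2d_{TV}$, and $d_H^2$ is convex and subadditive over products.

## 2 Method: Task-Local Gaussian Reduction

### 2.1 Problem Setup

The tasks are independent. Task $j\in[m]$ has i.i.d. data from $P_j$, a nuisance $\eta_j^*$, and a target
$$\theta_j^*=\arg\min_{\theta\in\mathbb R^{d_j}}\mathbb E\,\ell_j(\theta,\eta_j^*,Z).$$
We split its data into $\mathcal D_{j,1}$ and $\mathcal D_{j,2}$, with $n_j=|\mathcal D_{j,2}|$. The first part may be a small fraction of the whole. All statements are conditional on the first parts.

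**Nuisance shift.** Given an estimate $\hat\eta_j$ from $\mathcal D_{j,1}$, put $\ell_j(\theta,Z)=\ell_j(\theta,\hat\eta_j,Z)$ and $\mathcal R_j(\theta)=\mathbb E\,\ell_j(\theta,Z)$. Write the minimizer of $\mathcal R_j$ as
$$\bar\theta_j=\theta_j^*+b_j .$$
Under the orthogonality conditions of Chen and Mukherjee (2026), $b_j$ is of second order in $\hat\eta_j-\eta_j^*$. For the doubly robust treatment-effect loss with a known propensity score, $b_j=0$ for every outcome learner. A parametric nuisance fitted by the same loss can be included in $\theta$, and it then contributes no shift.

**Clustering structure.** The reduction assumes no relation among the targets. Clusters enter only through the procedure applied to its output.

### 2.2 Two-Stage Estimator

**Stage 1: Task-local initialization.** From $\mathcal D_{j,1}$, compute $\hat\eta_j$, a pilot $\hat\theta_j^{\rm init}$, a symmetric Hessian estimate $\hat H_j$, and an upper estimate $\hat\Omega_j$ of the score covariance. Put $\hat\Sigma_j=\hat H_j^{-1}\hat\Omega_j\hat H_j^{-1}$.

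**Gaussian queries.** Stage 2 accesses the data through the following subroutine. Fix $\tau\in(0,1]$, let $R=4/\tau$ and $\rho=2/R^3$, and expand
$$\Phi(z)=(1+z)e^{-z+z^2/2}=1+\sum_{k\ge3}c_kz^k .$$
With $U_k$ the Chebyshev polynomials of the second kind, let $\vartheta\in[0,\pi]$ have density
$$\frac2\pi\sin^2\vartheta\,\Big\{1+\rho^{-1}\sum_{k\ge3}c_kR^{-k}U_k(\cos\vartheta)\Big\}.\tag{1}$$
Independently, let $\xi$ be standard exponential with probability $\rho$ and zero otherwise. Define the multipliers
$$\omega=1+2R\xi\cos\vartheta,\qquad \nu=1+2R^2\xi .$$
*Truncating at level $L$* means replacing $\xi$ by $\xi\mathbf 1\{\xi\le L\}$.

Given vectors $W_1,\dots,W_n$, set $\bar n=n/(1+\tau)$, $a_i=W_i/\sqrt{\bar n}$ and $L_i=\tau/(300R^2|a_i|^2)$. Draw $N\sim\mathrm{Poisson}(\bar n)$ and retain the indices $i\le\min(N,n)$ with $L_i\ge1$. Give each retained index independent multipliers truncated at $L_i$, and return
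$$\mathrm{GM}_\tau=\bar n^{-1/2}\Big\{\sum_i\omega_ia_i+\Big((1+4\tau)I-\sum_i\nu_ia_ia_i^\top\Big)_+^{1/2}G\Big\}.\tag{2}$$
Here $(\cdot)_+$ sets negative eigenvalues to zero. If $\mathbb EWW^\top\preceq I$, Proposition C.1 shows that (2) is close in law to $\mathcal N(\mathbb EW,v_\tau I/n)$, where $v_\tau=(1+\tau)(1+4\tau)$.

**Stage 2: Newton steps and cumulant cancellation.** We drop the index $j$ and use the coordinates $\hat H^{1/2}\theta$, in which $\hat H=I$. The tuning constants are given in Appendix D.1.

> **Algorithm 1.** Every query uses a fresh part of $\mathcal D_{j,2}$.
>
> 1. Starting at $\hat\theta^{\rm init}$, take a bounded number of steps $\theta\leftarrow\theta-\nabla\mathcal R(\theta)$, replacing each gradient by a Gaussian query. Call the result $\theta^0$.
> 2. Spend almost all the observations on one query $Y$ for $-\sqrt n\,\nabla\mathcal R(\theta^0)$.
> 3. Use Proposition B.1 to generate a nearly Gaussian vector $X$ centered at the higher-order terms of the expansion of $\sqrt n(\bar\theta-\theta^0)$.
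> 4. Return $\hat\theta=\theta^0+(Y+X+Y')/\sqrt n$. The independent centered Gaussian $Y'$ raises the nominal covariance of the sum to $(1+\epsilon)\hat\Omega$.

The number of queries is bounded independently of $n,d,m$. Each costs $O(nd^2+d^3)$ operations, in addition to evaluating directional derivatives of the loss.

## 3 Theoretical Analysis

Fix an integer $s\ge2$ and constants $r>2$, $\gamma\in(2/r,1)$, $\alpha>0$ and $\kappa\ge1$.

**Assumption 3.1 (Loss regularity).** For every $j$, we have $d_j\le n_j^{1-\gamma}$, and the following hold on the ball of radius $1/\kappa$ about $\bar\theta_j$.

1. **Curvature:** $\nabla\mathcal R_j(\bar\theta_j)=0$ and $\nabla^2\mathcal R_j(\bar\theta_j)\succeq\kappa^{-1}I$.
2. **Moments:** $\ell_j(\cdot,Z)$ is $C^s$. For $1\le k\le s$, we have $\nabla^k\mathcal R_j=\mathbb E\nabla^k\ell_j$ and $\mathbb E|\nabla^k\ell_j(\theta,Z)[u_1,\dots,u_k]|^r\le\kappa^r$ for all unit vectors $u_i$.
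3. **Smoothness:** $\|\nabla^s\mathcal R_j(\theta)-\nabla^s\mathcal R_j(\theta')\|\le\kappa|\theta-\theta'|$.

**Assumption 3.2 (Initial estimators).** For every $j$,
$$|\hat\theta_j^{\rm init}-\bar\theta_j|\le n_j^{-\alpha},\qquad\|\hat H_j-\nabla^2\mathcal R_j(\bar\theta_j)\|\le n_j^{-\alpha},$$
$$\mathbb E\,\nabla\ell_j(\bar\theta_j,Z)^{\otimes2}\preceq\hat\Omega_j,\qquad\kappa^{-1}I\preceq\hat\Omega_j .$$

**Discussion of assumptions.** The case $s=2$ parallels the Lipschitz-Hessian and finite-moment conditions of Chen and Mukherjee (2026). Only one-dimensional projections need bounded moments, and the model may be misspecified. Logistic regression with sub-Gaussian covariates and a well-conditioned Hessian satisfies items 1–3 for every $s$ and $r$. The pilot exponent $\alpha$ may be arbitrarily small. If the assumptions hold only with probability $1-p$ over Stage 1, add $p$ to the unconditional error.

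**Theorem 3.3 (Gaussian reduction).** *Let Assumptions 3.1–3.2 hold. Fix $\epsilon>0$ and put $V_j=(1+\epsilon)\hat\Sigma_j/n_j$. There is a constant $C=C(s,r,\gamma,\alpha,\kappa,\epsilon)$ such that Algorithm 1 satisfies*
$$d_{TV}\Big(\mathcal L(\hat\theta_1,\dots,\hat\theta_m),\ \bigotimes_{j=1}^m\mathcal N(\theta_j^*+b_j,V_j)\Big)\le\Delta,$$
*where*
$$\Delta^2=C\sum_{j=1}^m\Big\{n_j\Big(\frac{d_j}{n_j}\Big)^{s}+n_j^2\Big(\frac{d_j}{n_j}\Big)^{r}\Big\}.$$

By Pinsker's inequality, the shifts can be dropped at the extra cost $\frac12(\sum_jb_j^\top V_j^{-1}b_j)^{1/2}$. If the sum defining $\Delta$ tends to zero, $\epsilon$ may tend to zero slowly. In the logistic example, the theorem covers every polynomial number of tasks and every dimension $d\le n^{1-\gamma}$, for any fixed $\gamma>0$.

**Consequences for clustered learning.** For any procedure and any loss in $[0,1]$, the risk on $(\hat\theta_j)$ is within $\Delta$ of the risk on Gaussian data. We give three examples with $b_j=0$.

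1. *Growing dimension.* A rule that recovers the clusters from Gaussian observations does so here at the same separation, with at most $\Delta$ more failure probability. On a true cluster $S_k$ with center $\beta_k^*$, the precision-weighted average is within $\Delta$ of $\mathcal N(\beta_k^*,(\sum_{j\in S_k}V_j^{-1})^{-1})$.

2. *No separation.* Fix $c>0$ and select clusters in any way from $\hat\theta_j+cV_j^{1/2}G_j$. Up to a total error $\Delta$, the vectors $\hat\theta_j-c^{-1}V_j^{1/2}G_j$ are independent of the selection and have laws $\mathcal N(\theta_j^*,(1+c^{-2})V_j)$. Gaussian splitting (Rasines and Young, 2023) thus gives valid inference on the selected cluster averages.

3. *Critical separation.* Fix $d$ and the number of clusters. Let the labels be i.i.d., $V_j=V/n$, and $\beta_k^*=\beta_0+h_k/\sqrt n$ with fixed distinct $h_k$. Then $(\sqrt n(\hat\theta_j-\beta_0))_j$ is within $\Delta$ of an i.i.d. sample from a fixed, overlapping Gaussian mixture. Any translation-equivariant, $\sqrt m$-asymptotically normal estimator of its centers gives inference on $\beta_k^*$ at the pooled rate $\sqrt{mn}$, without label recovery.

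For the next result, let $n_j=n\to\infty$ and $d_j=d$, and fix $v>1$. Say that *a reduction exists* if some randomized procedure has output within $o(1)$ in total variation of $\bigotimes_j\mathcal N(\bar\theta_j,v\hat\Sigma_j/n)$, uniformly over all losses, distributions and initial values satisfying the assumptions. The procedure receives the losses and initial values, and may use all the Stage 2 samples jointly.

**Theorem 3.4 (Sharp thresholds).** *Let $\alpha<\gamma/2$, and let $\kappa$ exceed a constant depending on $r,s$.*

1. ***Smoothness:*** *If $\log n\le d\le n^{1-\gamma}$ and $r\ge s+1/\gamma$, a reduction exists if and only if $mn(d/n)^s\to0$.*
2. ***Moments:*** *If $d$ is fixed and $s\ge r-1$, a reduction exists if and only if $m/n^{r-2}\to0$.*

The thresholds do not depend on $v$. On one side an arbitrarily small variance increase suffices, and on the other no constant increase does. The first obstruction also limits pooling itself. In its proof, up to $n^{s-1}$ tasks share their first coordinate, yet that coordinate cannot be estimated to accuracy $o((d/n)^{s/2})$.

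**Black-box nuisances.** Let $Z=(X,D,DY)$, with $X$ uniform on $[0,1]$, $D\in\{0,1\}$ and $Y\in\mathbb R^d$. Write $p(x)=\mathbb P(D=1\mid X=x)\in[\frac14,\frac34]$ and $g(x)=\mathbb E[Y\mid D=1,X=x]$. The target is the treated mean $\theta^*=\mathbb Eg(X)$.

Take the supplied estimates to be $\hat p=1/2$ and $\hat g=0$, so that the doubly robust pseudo-outcome is $W=2DY$. For error budgets $\varrho_1,\varrho_2\in(0,1/6]$, each task may have any law satisfying
$$\mathbb Ep(X)=\tfrac12,\qquad\|2p-1\|_{L^2}\le\varrho_1,\qquad\|g-\theta^*\|_{L^2}\le\varrho_2,$$
$$\mathbb EWW^\top\preceq I,\qquad\sup_{|u|=1}\mathbb E|u^\top W|^r\le\kappa^r .$$
Let $(\theta_j^*)_j$ range over any set $\Theta$, for example a set of clustered configurations. Consider any $[0,1]$-valued loss depending on an action and on the targets, and let $\mathfrak R$ be its minimax risk. Let $\mathfrak G(v)$ be the minimax risk from independent observations $\mathcal N(\theta_j^*+b_j,vI/n)$ with unknown $|b_j|\le\varrho_1\varrho_2$.

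**Theorem 3.5 (Equivalence of risks).** *Let $\kappa$ exceed a constant depending on $r$. Suppose that $d\le n^{1-\gamma}$, $mn^2(d/n)^r\to0$, and $\varrho_1\varrho_2+\sup_\Theta\max_j|\theta_j^*|\to0$. For every fixed $\epsilon\in(0,1)$, uniformly over the losses,*
$$\mathfrak G(1-\epsilon)-o(1)\le\mathfrak R\le\mathfrak G(1+\epsilon)+o(1).$$

In this model, the whole effect of the infinite-dimensional nuisances is a mean perturbation of radius exactly $\varrho_1\varrho_2$.

## 4 Conclusion

Within the thresholds above, Gaussian guarantees on separation, dimension and selection carry over to smooth semiparametric multitask problems. Our results are theoretical. The number of queries, although bounded, is very large, and we do not claim that the algorithm is practical. We have not shown that the moment term is sharp for growing $d$, or that the smoothness term is sharp for $d<\log n$. Nonsmooth losses also remain open.

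## A Roadmap on the proof

Appendix B assumes that all queries are exactly Gaussian and handles the nonlinear terms. Appendix C bounds the error of one real query. Appendix D combines these results and proves the lower bounds. Appendix E contains two lemmas about the multipliers.

We use three standard facts.

- **(F1) Diagram formula** (Peccati and Taqqu, 2011). The joint cumulant of several products of centered jointly Gaussian variables is a sum over those pairings of the factors that connect all the products. Each pairing contributes the product of its covariances.
- **(F2) Hypercontractivity** (Janson, 1997). A polynomial $A$ of degree $k$ in Gaussian variables satisfies $\|A\|_{L^4}\le C_k\|A\|_{L^2}$. Minkowski's inequality extends this to tensor-valued polynomials under $\|\cdot\|_{\rm HS}$, with the same constant.
- **(F3) Matrix Laplace bound** (Tropp, 2012, Lemma 3.4). Independent random symmetric matrices satisfy $\mathbb E\operatorname{tr}\exp(\sum_iY_i)\le\operatorname{tr}\exp(\sum_i\log\mathbb Ee^{Y_i})$.

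Constants $c,C$ never depend on $n,d,m$.

## B Analysis under exact queries

For $0\le k<s$, let $T_k$ be an unknown symmetric tensor of order $k+1$ on $\mathbb R^d$, viewed as a $k$-linear map into $\mathbb R^d$. Assume that
$$\|T_k\|\le\Lambda^{1-k}\quad\text{for some }\Lambda\ge\sqrt d.\tag{3}$$
An *exact query* takes $k$ and vectors $v_1,\dots,v_k$, and returns $T_k[v_1,\dots,v_k]+G$ with a fresh, unobserved $G$.

A *tree* is an expression obtained by repeatedly applying $T_1,\dots,T_{s-1}$ to leaves. Each leaf is either $T_0$ or a member of a finite family of independent standard Gaussian vectors. Leaves may repeat, and a single leaf is a tree.

**Proposition B.1 (Cumulant cancellation).** *Fix $\tau>0$ and an integer $Q\ge2$. Fix a finite expression $\mu_t=\sum_{q\ge1}t^q\mu^{(q)}$, where each $\mu^{(q)}$ is a linear combination of trees without Gaussian leaves. For $0<\lambda\le1$, an algorithm making at most $C$ exact queries returns $X$ with*
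$$d_{TV}\big(\mathcal L(X),\mathcal N(\mu_\lambda,\tau I)\big)\le C\Lambda\lambda^Q .$$
*The constant depends only on $s,\tau,Q$ and the expression. Every query input is a standard Gaussian vector or the output of an earlier query.*

*Proof.* The correction is in the spirit of a Cornish–Fisher expansion, with graph bookkeeping similar to that of Laurent and Vilmart (2020). Step 4 uses the integration-by-parts recursion of Nourdin and Peccati (2010).

**1) Cumulants are diagrams.** A *diagram* is a finite connected multigraph, with loops allowed. Each vertex is either labelled $z$ and has degree one, or is labelled $T_k$ and has degree $k+1$. At least one vertex is labelled $z$. Contracting indices along the edges gives a polynomial $\Gamma(z)$ in $z\in\mathbb R^d$. Since the tensors are symmetric, the order of the edges at a vertex is irrelevant.

Call $X_t$ *admissible* if it is a finite sum $\sum_i\sigma_iG_i+\sum_{q\ge1}t^qB_q$, where the $\sigma_i$ are scalars and the $B_q$ are linear combinations of trees. We claim that, as a formal power series,
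$$\log\mathbb Ee^{z^\top X_t}=\tfrac12\sum_i\sigma_i^2|z|^2+\sum_{q\ge1}t^q\mathcal K_q(z),\tag{4}$$
where each $\mathcal K_q$ is a finite linear combination of diagrams whose coefficients do not depend on $d$ or on the tensors.

Indeed, tilting by $\exp(z^\top\sum_i\sigma_iG_i)$ produces the first term and replaces $G_i$ by $G_i+\sigma_iz$ in every tree. Expand by multilinearity. The coefficient of $t^q$ is then a finite combination of joint cumulants of variables $z^\top(\text{tree})$, where leaves may now equal $z$. By (F1), each cumulant is a sum over connecting pairings of identical Gaussian leaves. Since $\mathbb EGG^\top=I$, each pair becomes an edge. This proves (4).

**2) Every diagram can be generated.** Let $\Gamma$ have $l+1$ vertices labelled $z$. Choose a spanning tree and root it at one of them. Replace the other $l$ by fresh vectors $G_1,\dots,G_l$. Cut each edge outside the spanning tree and attach one fresh Gaussian vector to both of its ends. Deleting the root leaves a tree $B$, because every vertex $T_k$ now has $k$ children.

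Evaluate $B$ from the leaves upward, with one exact query per tensor vertex, and call the result $\tilde B$. By multilinearity, $\tilde B-B$ is a sum of trees, each containing some query noise exactly once. These trees have mean zero, even after shifting $G_1,\dots,G_l$. Averaging over the vectors on the cut edges restores those edges. Hence, after the shift $G_i\mapsto G_i+\sigma z$, the mean of $z^\top\tilde B$ is $\sigma^l\Gamma(z)$.

Consequently, for any $c\in\mathbb R$, $\sigma>0$ and $q\ge1$, the admissible vector
$$\sigma(G_1+\dots+G_l)-c\,t^q\sigma^{-l}\tilde B\tag{5}$$
can be computed, and its series (4) is $\frac12l\sigma^2|z|^2-c\,t^q\Gamma(z)+O(t^{2q})$.

**3) Cancellation.** Start from the deterministic admissible vector $-\mu_t$. For $q=1,\dots,Q-1$ in turn, add an independent vector (5) for every term $c\Gamma$ of the current $\mathcal K_q$. Choose $\sigma$ so that the variances $l\sigma^2$ added in that round sum to at most $\tau/(2Q)$.

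The series (4) add over independent vectors. Round $q$ therefore removes $\mathcal K_q$ and leaves the earlier coefficients zero. We end with $X_t=\hat X_t-\mu_t$, where $\hat X_t$ is computable and
$$\log\mathbb Ee^{z^\top X_t}=\tfrac12\tau_0|z|^2+O(t^Q),\qquad\tau_0\le\tau/2.\tag{6}$$
The list of diagrams and coefficients does not depend on $d$ or on the tensors. Return $X=\hat X_\lambda+(\tau-\tau_0)^{1/2}G$.

**4) From formal series to total variation.** For a Borel set $E$, put $f(x)=\mathbb P(x+(\tau-\tau_0)^{1/2}G\in E)$. Bessel's inequality for Hermite polynomials gives
$$\|\nabla^pf(x)\|_{\rm HS}^2\le p!\,(2/\tau)^p .\tag{7}$$
Since $X_0\sim\mathcal N(0,\tau_0I)$, it suffices to bound $|\mathbb Ef(X_\lambda)-\mathbb Ef(X_0)|$.

Let $\mathbf G$ collect all the Gaussian vectors in $X_t$. Let $\mathsf N^{-1}$ annihilate constants and divide the $k$th Hermite component of a polynomial in $\mathbf G$ by $k$. Gaussian integration by parts gives
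$$\mathbb E[(A-\mathbb EA)F]=\mathbb E[\nabla_{\mathbf G}\mathsf N^{-1}A\cdot\nabla_{\mathbf G}F].$$
Define tensors $A_p$ of order $p$ by
$$A_1=\partial_tX_t,\qquad(A_{p+1})_{I,i}=\nabla_{\mathbf G}\mathsf N^{-1}(A_p)_I\cdot\nabla_{\mathbf G}(X_t)_i .$$
Repeated integration by parts yields, for every $J$,
$$\partial_t\mathbb Ef(X_t)=\sum_{p<J}\langle\mathbb EA_p,\mathbb E\nabla^pf(X_t)\rangle+\mathbb E\langle A_J,\nabla^Jf(X_t)\rangle.\tag{8}$$
Each $A_p$ is a polynomial in $t$. We record three properties.

*(i) Its coefficients have $L^2(\mathrm{HS})$ norm at most $C_p\Lambda$.* Put $w=1+|\mathbf G|/\Lambda$. Its moments are bounded because $\Lambda\ge\sqrt d$. By (3), a tree with $k$ Gaussian leaves has norm at most $\Lambda w^k$, and its Jacobian in $\mathbf G$ has operator norm at most $kw^k$. The first bound settles $p=1$. For a coefficient $A$ of $A_p$ and a coefficient $B$ of $X_t$, the corresponding term of $A_{p+1}$ has $L^2(\mathrm{HS})$ norm at most
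$$\big\|\,\|\nabla B\|\,\big\|_{L^4}\,\|\nabla\mathsf N^{-1}A\|_{L^4({\rm HS})}\le C\|\nabla\mathsf N^{-1}A\|_{L^2({\rm HS})}\le C\|A\|_{L^2({\rm HS})},$$
by (F2). Induction proves (i).

*(ii) A bounded $J$ makes $A_J$ divisible by $t^Q$.* Let $k_*\ge1$ bound the degree of $X_t$ in $\mathbf G$. The Jacobian of $X_0$ is constant, and $\nabla\mathsf N^{-1}$ lowers degrees by one. By induction, the coefficient of $t^q$ in $A_p$ has degree at most $k_*(q+1)-p+1$, and vanishes if this number is negative. Take $J=k_*Q+2$.

*(iii) The symmetrization of $\mathbb EA_p$ is divisible by $t^{Q-1}$.* Identity (8) also holds for polynomials $f$. Apply it to $(z^\top x)^k/k!$, with an expansion length exceeding $k$, and sum formally over $k$. This gives
$$\sum_{p\ge1}\langle\mathbb EA_p,z^{\otimes p}\rangle=\partial_t\log\mathbb Ee^{z^\top X_t}.$$
Now use (6).

The tensors $\nabla^pf$ are symmetric. Hence (7), (8) and (i)–(iii) give $|\partial_t\mathbb Ef(X_t)|\le C\Lambda t^{Q-1}$ on $[0,1]$. Integrating over $[0,\lambda]$ completes the proof. ∎

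## C Probability bounds for one query

Put $e_n=n(d/n)^{r/2}$.

**Proposition C.1.** *Let $W_1,\dots,W_n$ be i.i.d. with $\mathbb EWW^\top\preceq I$ and $\sup_{|u|=1}\mathbb E|u^\top W|^r\le\kappa_1^r$. Suppose $d\le\kappa_1n^{1-\gamma}$. Then*
$$d_H\big(\mathcal L(\mathrm{GM}_\tau),\mathcal N(\mathbb EW,v_\tau I/n)\big)\le C(r,\gamma,\kappa_1,\tau)\,e_n .$$

*Proof.* We may take $n$ large. We have $n^{1-r/2}\le e_n\le Cn^{1-\gamma r/2}$, and the last exponent is negative. Minkowski's inequality gives $\mathbb E|W|^r\le(\kappa_1\sqrt d)^r$, so
$$\bar n\,\mathbb E|a|^r\le Ce_n.\tag{9}$$
Extend the sample to an infinite sequence and use all $N$ indices. This changes the output with probability at most $\mathbb P(N>n)\le e^{-cn}$.

Regard the observations and multipliers as marks of a Poisson process of rate $\bar n$ on $[0,1]$. Let $\bar a=\bar n\,\mathbb E[a\mathbf 1\{L\ge1\}]$. Summing over the retained arrivals up to time $u$, define
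$$M_u=\sum\omega_ia_i+(1-u)\bar a,\qquad \Sigma_u=(1+4\tau)I-\sum\nu_ia_ia_i^\top .$$
Let $u^*$ be the first time at which $\Sigma_u\not\succeq\tau I$. Every jump satisfies
$$\nu_i|a_i|^2\le3R^2L_i|a_i|^2=\tau/100.\tag{10}$$

**1) The process rarely stops.** The number of arrivals with $|a_i|>1/\log n$ is Poisson with mean at most $Ce_n\log^rn$, by (9). It exceeds two with probability at most $Ce_n^3\log^{3r}n\le Ce_n^2$. By (10), two such arrivals reduce $\Sigma_u$ by at most $\tau/50$ in norm.

For the other arrivals, replace $\nu_i$ by its untruncated version, which is no smaller and is independent of $a_i$. Put $t=1/(8R^2)=\tau^2/128$ and $y=\log^2n$. Then
$$\mathbb Ee^{t\nu}=e^t(1+4\tau t/3)\le1+t(1+3\tau/2).$$
When $y|a|^2\le1$, convexity gives $e^{ty\nu aa^\top}-I\preceq(e^{t\nu}-1)\,y\,aa^\top$. Apply (F3) conditionally on $N$, and then average over $N$. The sum over these arrivals satisfies
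$$\mathbb E\operatorname{tr}\exp\Big(ty\sum\nu_ia_ia_i^\top\Big)\le d\,e^{ty(1+3\tau/2)}.$$
Its norm therefore exceeds $1+2\tau$ with probability at most $de^{-t\tau y/2}$. Together these bounds give
$$\mathbb P(u^*\le1)\le Ce_n^2.\tag{11}$$

**2) The averaged density barely moves.** Let $\phi_{M,\Sigma}$ denote the Gaussian density. Put $q_u=\phi_{M_u,\Sigma_u}$ and $p_u=\mathbb Eq_{u\wedge u^*}$. By (10), the stopped covariance is at least $0.99\tau I$. Dynkin's formula thus applies at each point of $\mathbb R^d$ and gives $\partial_up_u=\mathbb E[\mathbf 1\{u<u^*\}\psi_u]$, where
$$\psi_u=\bar n\,\mathbb E'\Big[\mathbf 1\{L\ge1\}\big(\phi_{M_u+\omega a,\ \Sigma_u-\nu aa^\top}-q_u+a^\top\nabla q_u\big)\Big]$$
and $\mathbb E'$ averages over one new mark.

Fix $u<u^*$ and $a$. After whitening by $\Sigma_u$ and rotating, the jump affects one coordinate, with $h^2=a^\top\Sigma_u^{-1}a\le1/(300R^2L)$. Lemma E.2, Minkowski's inequality and (9) give
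$$\Big(\int\psi_u^2/q_u\Big)^{1/2}\le C\bar n\,\mathbb Ee^{-L/3}\le C\bar n\,\mathbb E|a|^r\le Ce_n .$$
By Cauchy–Schwarz, $(\partial_up_u)^2\le p_u\,\mathbb E[\mathbf 1\{u<u^*\}\psi_u^2/q_u]$. Hence
$$d_H^2(p_1,p_0)\le\frac14\int_0^1\!\!\int\frac{(\partial_up_u)^2}{p_u}\,du\le Ce_n^2 .$$

**3) Endpoints.** By (11), the law of $\sqrt{\bar n}\,\mathrm{GM}_\tau$ is within $Ce_n^2$ of $p_1$ in total variation, and thus within $Ce_n$ in $d_H$. Also $p_0=\phi_{\bar a,(1+4\tau)I}$, and
$$|\bar a-\sqrt{\bar n}\,\mathbb EW|\le\bar n\,\mathbb E[|a|\mathbf 1\{L<1\}]\le Ce_n$$
by (9). Dividing by $\sqrt{\bar n}$ finishes the proof. ∎

## D Proof of main results

### D.1 Proof of Theorem 3.3

By subadditivity, it suffices to prove for one task that
$$d_H^2\big(\mathcal L(\hat\theta),\mathcal N(\bar\theta,V)\big)\le C\{n(d/n)^s+e_n^2\}.\tag{12}$$
We may take $n$ large. Then $\hat H$ has eigenvalues in $[1/(2\kappa),2\kappa]$, so passing to coordinates with $\hat H=I$ changes only constants. In these coordinates $\hat\Sigma=\hat\Omega$. Set
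$$\lambda=n^{-\min(\alpha,\gamma)/16},\qquad\Lambda=\sqrt n\,\lambda^4,\qquad Q=\lceil16(s+1)/\min(\alpha,\gamma)\rceil .$$
Then $\Lambda^2\ge dn^{\gamma/2}$ and $\Lambda\lambda^Q\le n^{-s}$.

Choose a constant $\tau\le1$ with $(1+\tau)^2v_\tau\hat\Omega+\tau I\preceq(1+\epsilon)\hat\Omega$. Give $n_0=\lceil n/(1+\tau)\rceil$ observations to step 2 of the algorithm. Divide the rest equally among the other queries, so that each receives $n'\asymp n$.

**Idealization.** In the *ideal run*, a query is replaced by its Gaussian target whenever the hypotheses of Proposition C.1 hold given the past. Otherwise it is left unchanged. Make these replacements one at a time. Data processing and the triangle inequality show that the real and ideal outputs are within $Ce_n$ in $d_H$. We now analyze the ideal run.

**Newton steps.** On the ball $|\theta-\bar\theta|\le\lambda^4$, the assumptions give $\|I-\nabla^2\mathcal R(\theta)\|\le C\lambda^4$. The pilot lies in this ball. Applying $\mathrm{GM}_1$ to the scores divided by a sufficiently large constant gives the update
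$$\theta\leftarrow\theta-\nabla\mathcal R(\theta)+\sigma G_i/\sqrt n,\qquad\sigma=O(1).$$
Take $Q$ such steps. The event $\mathcal E=\{\sigma\max_i|G_i|\le\Lambda/2\}$ has probability $1-O(n^{-s})$. On $\mathcal E$ the iterates stay in the ball, and
$$|\theta^0-\bar\theta|\le(C\lambda^4)^Q+2\sigma\max_i|G_i|/\sqrt n .$$
Consequently
$$\mathbb E[\mathbf 1_{\mathcal E}|\theta^0-\bar\theta|^{2s}]\le C(d/n)^s.\tag{13}$$
From now on, condition on these steps and assume $\mathcal E$.

**Expansion of the minimizer.** With all derivatives taken at $\theta^0$, define
$$T_0=-\lambda\sqrt n\,\nabla\mathcal R,\qquad T_1=\frac{I-\nabla^2\mathcal R}{\lambda^2},\qquad T_k=-\frac{\nabla^{k+1}\mathcal R}{k!\,\lambda^2(\lambda\sqrt n)^{k-1}}\quad(2\le k<s).$$
These tensors are symmetric. The quantity $\|T_k\|\Lambda^{k-1}$ is $O(\lambda)$ for $k=0$, $O(\lambda^2)$ for $k=1$, and $O(\lambda^{3k-5})$ for $k\ge2$. Thus, for large $n$,
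$$\|T_k\|\le\tfrac12\Lambda^{1-k}.\tag{14}$$

Put $\bar x=\lambda\sqrt n(\bar\theta-\theta^0)$ and $\Psi(x)=T_0+\lambda^2\sum_{k=1}^{s-1}T_k[x,\dots,x]$. Then $|\bar x|\le\lambda\Lambda$. Taylor expansion of $\nabla\mathcal R(\bar\theta)=0$ gives
$$|\bar x-\Psi(\bar x)|\le C\lambda\sqrt n\,|\theta^0-\bar\theta|^s .$$
By (14), $\Psi$ maps the ball of radius $\Lambda$ into itself and is $\lambda$-Lipschitz there. Define $\mu_\lambda=(\Psi^{\circ Q}(0)-T_0)/\lambda$. Iterating the contraction yields
$$\big|\sqrt n(\bar\theta-\theta^0)-T_0/\lambda-\mu_\lambda\big|\le C\sqrt n\,|\theta^0-\bar\theta|^s+\Lambda\lambda^Q.\tag{15}$$
With the tensors held fixed, $\mu_\lambda$ is a polynomial in $\lambda$ without constant term. It has the form required in Proposition B.1, and its expression depends only on $s$ and $Q$.

**Linear term.** By Assumption 3.1(2) with $k=2$, the unit projections of $\nabla\ell(\theta^0,Z)-\nabla\ell(\bar\theta,Z)$ have $L^2$ norm $O(\lambda^4)$. Hence
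$$W=-\{(1+\tau)\hat\Omega\}^{-1/2}\nabla\ell(\theta^0,Z)$$
satisfies the hypotheses of Proposition C.1. Applying $\mathrm{GM}_\tau$ and rescaling gives
$$Y\sim\mathcal N\big(T_0/\lambda,\ (1+\tau)v_\tau(n/n_0)\hat\Omega\big).$$

**Nonlinear term.** Suppose $|v_1|,\dots,|v_k|\le\Lambda$. Replacing $\mathcal R$ by $\ell(\cdot,Z)$ in $T_k[v_1,\dots,v_k]$ gives an unbiased estimate $W$. Its unit projections have $L^r$ norm $O(\lambda\sqrt n)$ for $k=0$, and $O(\lambda^{3k-1}\sqrt n)$ for $k\ge1$. Both are $o(\sqrt n)$, so Proposition C.1 applies to $\sqrt{10/n'}\,W$. For $\mathrm{GM}_1$ the variance factor is $10$. Multiplying its ideal output by $\sqrt{n'/10}$ therefore gives an exact query.

Run Proposition B.1 with these queries. With probability $1-O(n^{-s})$, all its standard Gaussian vectors have norm at most $\Lambda/2$. On that event, (14) shows inductively that all query inputs have norm at most $\Lambda$, so all queries are exact. Thus $X$ is within $Cn^{-s}$ of $\mathcal N(\mu_\lambda,\tau I)$ in total variation. It is conditionally independent of $Y$.

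**Combining the bounds.** The choice of $\tau$ ensures that the Gaussian $Y'$ in step 4 exists. By (15) and $\hat\Omega\succeq cI$, the conditional law of $\hat\theta$ has squared Hellinger distance at most $Cn|\theta^0-\bar\theta|^{2s}+Cn^{-s}$ from $\mathcal N(\bar\theta,V)$. This target does not depend on $\theta^0$. Convexity of $d_H^2$, (13) and the idealization bound give (12). ∎

### D.2 Proof of Theorem 3.4

Sufficiency follows from Theorem 3.3 with $\epsilon=v-1$. In case 1 we have $n^2(d/n)^r\le n(d/n)^s$, and in case 2 we have $n^{1-s}\le n^{2-r}$. Both lower bounds use no nuisance, and take $\hat\theta^{\rm init}=0$ and $\hat H=\hat\Omega=I$.

**Smoothness.** We adapt the bump construction of Nemirovski (2000) and Koltchinskii and Zhilova (2021). Let $\mathbf e$ be the first coordinate vector and put $h=c\sqrt{d/n}$. A volume argument gives $M\ge(2c)^{1-d}$ points $\mu_a\perp\mathbf e$ that are $2h$-separated and satisfy $|\mu_a|\le\sqrt{d/n}$.

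Let $p_a$ be the density of $\mathcal N(\mu_a,I)^{\otimes n}$, and $p_0$ that of $\mathcal N(0,I)^{\otimes n}$. For independent uniform signs $\zeta_a$,
$$\mathbb E\int\frac{(M^{-1}\sum_a\zeta_ap_a)^2}{p_0}=M^{-2}\sum_ae^{n|\mu_a|^2}\le\frac{e^d}M\le n^{-2s}.$$
The last inequality holds for a small constant $c$, because $d\ge\log n$. By Cauchy–Schwarz, we can fix signs with $\int|M^{-1}\sum_a\zeta_ap_a|\le n^{-s}$. The proportions of the two signs then differ by at most $n^{-s}$. Hence the uniform mixtures $P_+$ and $P_-$ over the two sign classes satisfy $d_{TV}(P_+,P_-)\le2n^{-s}$.

Put $\theta_a=\mu_a+\zeta_ah^s\mathbf e$. Fix a smooth function $\chi$ with $\chi(0)=1$ that vanishes on $[1,\infty)$, and define
$$f(\theta)=-h^s\sum_a\zeta_a\,\mathbf e^\top(\theta-\theta_a)\,\chi(|\theta-\theta_a|^2/h^2),$$
$$\ell(\theta,Z)=\tfrac12|\theta|^2+f(\theta)-\theta^\top Z .$$
The bumps do not overlap, so $\|\nabla^kf\|\le C_sh^{s+1-k}$ for $k\le s+1$. The loss is therefore strongly convex for large $n$. Since $\nabla f(\theta_a)=-\zeta_ah^s\mathbf e$, the risk under $Z\sim\mathcal N(\mu_a,I)$ is minimized at $\theta_a$. Both assumptions hold, because $|\theta_a|+\|\nabla^2f\|=O(n^{-\gamma/2})$.

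Let $m'=\min(m,n^{s-1})$. Draw the first $m'$ tasks independently, either all from the positive class or all from the negative class, and fix the other tasks. The two data laws are within $2/n$ in total variation.

Given a reduction, the average first coordinate of its first $m'$ outputs is within $o(1)$ of $\mathcal N(\pm h^s,v/(m'n))$ in the two cases. These two normal laws must therefore merge, which forces $m'nh^{2s}\to0$. When $m'=n^{s-1}$, this quantity equals $c^{2s}d^s$. So eventually $m'=m$, and $mn(d/n)^s\to0$.

**Moments.** We use rare outliers, a device also behind the sampling lower bound of Chen et al. (2026a). Take $\ell(\theta,Z)=|\theta-Z|^2/2$, $M=3\sqrt{vn}$ and $p=M^{-r}$. In task $j$, let $Z=\zeta_jM\mathbf e$ with probability $p$, and $Z=0$ otherwise, where the $\zeta_j$ are independent uniform signs. The assumptions hold for every choice of signs, and $np\to0$. Consider
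$$F=\sum_j\zeta_j\operatorname{sgn}(\mathbf e^\top\hat\theta_j),\qquad\operatorname{sgn}(0)=1 .$$
Under the Gaussian target, the summands are i.i.d. signs with mean $\mathbb P(|\mathcal N(0,1)|\le3np)$, which is at least $2np$ for large $n$.

Now take any procedure and condition on its data and output. The signs $\zeta_j$ of the tasks with only zero observations remain independent and uniform. Each task has a nonzero observation with probability at most $np$, independently of the others. Thus $F$ is stochastically dominated by a sum of $m$ i.i.d. signs with mean $np$.

If $m(np)^2$ stays bounded below along a subsequence, then $m\to\infty$. The central limit theorem then shows that the two probabilities of $\{F>\frac32mnp\}$ stay a positive distance apart. A reduction therefore requires $m(np)^2\asymp mn^{2-r}\to0$. ∎

### D.3 Proof of Theorem 3.5

**Upper bound.** We have $\mathbb EW-\theta^*=\mathbb E[(2p-1)(g-\theta^*)]$, whose norm is at most $\varrho_1\varrho_2$. Apply Proposition C.1 in each task with $v_\tau=1+\epsilon$, and then apply a nearly minimax Gaussian rule. The total variation error is $O(\sqrt m\,e_n)=o(1)$.

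**Lower bound.** We use rapidly varying signs, following Robins et al. (2009) and Balakrishnan et al. (2023). We arrange them so that the treated outcomes are exactly Gaussian after mixing.

Fix targets in $\Theta$ and shifts $|b_j|\le\varrho_1\varrho_2$, and drop the index $j$. Let $\bar\theta=\theta^*+b$ and $\sigma^2=(1-\epsilon/2)/2$. Let $\zeta(x)$ be a balanced sign pattern on $2k$ equal intervals. Set $p(x)=(1+\varrho_1\zeta(x))/2$. Given $D=1$ and $X=x$, let $Y$ have density
$$\phi_{\bar\theta,\sigma^2I}(y)\big\{1+t(\zeta(x)-\varrho_1)\operatorname{sgn}(b^\top(y-\bar\theta))\big\},\qquad t=\sqrt{\frac\pi2}\,\frac{|b|}{\sigma\varrho_1}<\frac12 .$$
Its mean is $g(x)=\theta^*+\zeta(x)b/\varrho_1$. So the target is $\theta^*$ and both error budgets hold.

Since $\mathbb E[(1+\varrho_1\zeta)(\zeta-\varrho_1)]=0$, the law of $Y$ given $D=1$ is $\mathcal N(\bar\theta,\sigma^2I)$. The moment bound follows, and $\mathbb EWW^\top=2(\sigma^2I+\bar\theta\bar\theta^\top)\preceq I$ for large $n$. These laws therefore belong to the model.

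Choose the patterns uniformly and independently across tasks, and let $k\to\infty$ with $m,n$ fixed. With probability tending to one, the covariates of each task occupy distinct intervals, and their signs become i.i.d. in total variation. The mixed data law thus converges in total variation to a law with the following description: $X$ is independent of $(D,DY)$, $D$ is a fair coin, and the treated outcomes are $\mathcal N(\bar\theta,\sigma^2I)$. The worst-case risk of any rule is at least its risk under this limit.

The limit can be simulated from one observation $\mathcal N(\bar\theta,(1-\epsilon)I/n)$ per task. Indeed, put $n^*=\lfloor(1+\epsilon/2)n/2\rfloor$. Then $\sigma^2/n^*\ge(1-\epsilon)/n$, so adding noise and using Gaussian sufficiency produces $n^*$ treated outcomes. By Hoeffding's inequality, some task needs more than $n^*$ with probability at most $me^{-\epsilon^2n/8}$. This is $o(1)$, since $m=o(n^{r-2})$.

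The simulation does not depend on the targets or the shifts. Hence $\mathfrak G(1-\epsilon)\le\mathfrak R+o(1)$. ∎

## E Technical lemmas

**Lemma E.1.** *Formula (1) is a probability density. For complex $|z|\le1/(4R)$, the untruncated multipliers satisfy*
$$\mathbb E\,e^{\omega z-\nu z^2/2}=1+z .$$

*Proof.* Since $\Phi'(z)=z^2e^{-z+z^2/2}$ and $R\ge4$,
$$\sum_{k\ge3}(k+1)|c_k|R^{-k}\le\tfrac43R^{-3}e^{1/R+1/(2R^2)}\le\rho .$$
We have $|U_k(\cos\vartheta)|\le k+1$, and the $U_k(\cos\vartheta)$ are orthonormal for the weight $\frac2\pi\sin^2\vartheta$. So (1) is a density.

Put $w=2Rz\cos\vartheta-R^2z^2$, so that $|w|\le9/16$. The Chebyshev generating function is $(1-w)^{-1}=\sum_kU_k(\cos\vartheta)(Rz)^k$. Orthonormality gives
$$\mathbb Ee^{w\xi}=1-\rho+\rho\,\mathbb E(1-w)^{-1}=\Phi(z).$$
Multiplying by $e^{z-z^2/2}$ proves the identity. ∎

**Lemma E.2.** *Truncate the multipliers at $L\ge1$, and let $0\le h\le(300R^2L)^{-1/2}$. With $\phi=\phi_{0,1}$, put*
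$$\psi(x)=\mathbb E\,\phi_{\omega h,\,1-\nu h^2}(x)-(1+hx)\phi(x).$$
*Then $(\int\psi^2/\phi)^{1/2}\le Ce^{-L/3}$ for an absolute constant $C$.*

*Proof.* Assume $h>0$. We have $|\omega|\le3RL$ and $0\le\nu\le3R^2L$. Thus $\nu h^2\le1/100$ and $\psi/\phi\in L^2(\phi)$. Write
$$F(z)=\mathbb Ee^{\omega z-\nu z^2/2}-1-z=\sum_kf_kz^k .$$
Since $\int e^{zx-z^2/2}\psi(x)\,dx=F(hz)$, Parseval's identity for Hermite polynomials gives
$$\int\psi^2/\phi=\sum_kk!\,h^{2k}f_k^2 .$$

*The range $k\le4L$.* On $|z|=1/(4R)$, comparison with Lemma E.1 gives
$$|F(z)|\le C\int_L^\infty e^{9x/16}e^{-x}\,dx\le Ce^{-7L/16}.$$
Cauchy's estimate and $4Rh\sqrt k\le1/2$ yield $\sqrt{k!}\,h^k|f_k|\le Ce^{-7L/16}2^{-k}$.

*The range $k>4L$.* On $|z|=e^2h\sqrt k$,
$$3RL|z|+\tfrac32R^2L|z|^2\le\Big(\frac{3e^2}{2\sqrt{300}}+\frac{e^4}{200}\Big)k\le k .$$
Hence $|F(z)|\le2e^k$, and Cauchy's estimate gives $\sqrt{k!}\,h^k|f_k|\le2e^{-k}$.

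Summing the squares over both ranges proves the lemma. ∎
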